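# THE EFFICIENCY OF TWO-STEP EXPANSIONS FOR REPEATED FUNCTIONAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Repeatedly observed functions are commonly represented through two successive one-dimensional functional principal component analyses (FPCA), in place of the two-dimensional Karhunen-Loève expansion. We determine how many additional terms this costs. For every square integrable process, $N^2$ terms of double FPCA leave at most twice the mean squared error of $N$ Karhunen-Loève terms, and no orthonormal two-step expansion improves on the square for all processes. For periodic Matérn curves with a smooth nonvanishing modulation, we prove a dichotomy. Double FPCA has the Karhunen-Loève rate if the variance function factorizes in the two time variables. Otherwise it loses the full square, even if the process is linear in longitudinal time. Over classes defined by polynomial decay of the conditional eigenvalues and smoothness in longitudinal time, we find the exact worst-case orders for double FPCA, marginal FPCA and the best two-step expansion. The best order is attained by pooling the first step over time windows. For these classes, with noise-free curves recorded at random visits and a fourth moment condition, a windowed estimator attains the minimax reconstruction rate jointly in the numbers of subjects, visits and terms. No eigenvalue gaps are assumed.

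**KEY WORDS:** Functional principal components, Karhunen-Loève expansion, longitudinal data, Matérn process, minimax rate, reconstruction error, repeated measures.

## 1. INTRODUCTION

Many longitudinal studies record an entire curve at each visit. The data of a subject are then slices $X(\cdot|s)$ of a random surface, where $t$ is the argument of the curve and $s$ is longitudinal time. The most economical linear representation of this surface is its two-dimensional Karhunen-Loève (KL) expansion, which treats $t$ and $s$ alike. To keep their roles apart, Chen and Müller (2012) introduced double FPCA,

$$X(t|s)=\mu(t|s)+\sum_{k}\xi_k(s)\phi_k(t|s)=\mu(t|s)+\sum_{k,p}\zeta_{kp}\psi_{kp}(s)\phi_k(t|s).\tag{1}$$

Here the $\phi_k(\cdot|s)$ are the eigenfunctions of the curves at time $s$, and the $\psi_{kp}$ are the eigenfunctions of the score process $\xi_k$. They obtained convergence rates for a fixed number of components with separated eigenvalues.

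Related approaches impose linearity in $s$ (Greven et al. 2010), or replace $\phi_k(\cdot|s)$ by the eigenfunctions of the time-averaged covariance (Park and Staicu 2015; Chen et al. 2017). The latter method is called marginal FPCA. Optimality properties have been established relative to time-invariant or product bases (Chen et al. 2017; Consagra et al. 2021). For ordinary FPCA, much is known about a growing number of components, both for reconstruction from complete curves (Reiss and Wahl 2020) and for discretely observed curves under gap conditions (Zhou et al. 2022; Yan and Yao 2026). To our knowledge, it has remained open how many terms an expansion of the form (1) needs in comparison with the KL expansion, and which first step is best.

We answer these questions as follows. First, the price of double FPCA is never more than a square in the number of terms, up to a factor two in the error. No orthonormal first step has a better universal guarantee. Second, double FPCA pays this full price for simple processes. Among smoothly modulated periodic Matérn processes it does so exactly when $\operatorname{var}X(t|s)$ is not a product of a function of $t$ and a function of $s$.

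Third, consider the class of processes for which $K$ components per curve and $J$ polynomial pieces in $s$ give accuracy $\epsilon$, where $K$ and $J$ are powers of $1/\epsilon$ determined by eigenvalue decay and smoothness. In the worst case, double FPCA needs of order $K^2J$ terms and marginal FPCA of order $KJ^2$. Pooling the first step over $J$ windows needs only of order $KJ$ terms, as does the KL expansion. Fourth, on this class a windowed representation can be learned at the minimax rate from noise-free curves recorded at random visits, under a fourth moment condition. One visit per subject is allowed.

Localizing a principal component analysis is an established device for estimating conditional eigenfunctions (Cardot 2007; Jiang and Wang 2010) and for model reduction (Dihlmann et al. 2011). The new point is that it yields an optimal two-step expansion, and that shrinking the windows to points is harmful even when the covariance is known.

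Section 2 defines the representations and Section 3 their estimators. Section 4 states the results, Section 5 applies them to a random slope model, and Section 6 discusses their scope. The Appendices contain the assumptions and all proofs.

## 2. REPRESENTING REPEATEDLY RECORDED FUNCTIONS

Let $\mathcal T=\mathcal S=[0,1]$, $H=L^2(\mathcal T)$ and $X(s)=X(\cdot|s)$. We write $\|\cdot\|$ for the norm of the Hilbert space at hand, and assume $E\|X\|^2<\infty$ and $\mu=0$. Let $\omega_1\ge\omega_2\ge\cdots$ be the KL eigenvalues of the surface, and $\lambda_1(s)\ge\lambda_2(s)\ge\cdots$ the eigenvalues of the covariance operator $G(s)$ of $X(s)$. Put

$$\mathcal E_{\rm KL}(N)=\sum_{j>N}\omega_j,\qquad \tau(K)=\int_{\mathcal S}\sum_{k>K}\lambda_k(s)\,ds .$$

A *moving basis* is a sequence of measurable maps $\phi_k:\mathcal S\to H$ that is orthonormal at each $s$. It defines scores $\xi_k(s)=\langle X(s),\phi_k(s)\rangle$, with second-step eigenvalues $\gamma_{k1}\ge\gamma_{k2}\ge\cdots$ and eigenfunctions $\psi_{kp}$. The surfaces $\psi_{kp}(s)\phi_k(t|s)$ are orthonormal, and the best $M$ of them leave the mean squared error

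$$\mathcal E_\phi(M)=E\|X\|^2-\max_{\sum_kP_k\le M}\ \sum_k\sum_{p\le P_k}\gamma_{kp}.\tag{2}$$

No other orthonormal choice of the $\psi_{kp}$ does better, and signs of the $\phi_k(s)$ are immaterial. We compare three first steps.

* *Double FPCA*, with error $\mathcal E_{\rm dbl}$, uses the eigenfunctions of $G(s)$.
* *Marginal FPCA*, with error $\mathcal E_{\rm mar}$, uses those of $\int G(s)ds$.
* *Windowed FPCA* divides $\mathcal S$ into $J$ equal windows $I_1,\dots,I_J$ and uses on $I_l$ the eigenfunctions of $\int_{I_l}G(s)ds$. Its error is $\mathcal E_J$, and $\mathcal E_{\rm win}=\inf_J\mathcal E_J$.

Eigenfunctions are ordered by their eigenvalues, with ties resolved in any measurable way. The error of the *best two-step expansion* is $\mathcal E_*(M)=\inf_\phi\mathcal E_\phi(M)$, where the moving basis may depend on $M$ and on the law of $X$. Thus $\mathcal E_{\rm KL}\le\mathcal E_*\le\mathcal E_{\rm win}\le\mathcal E_{\rm mar}$.

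## 3. ESTIMATING PROCEDURES

An estimated representation is a data-dependent orthogonal projection $\hat\Pi$ on $L^2(\mathcal T\times\mathcal S)$ of rank at most $M$. Its risk is the reconstruction error

$$\mathcal R(\hat\Pi)=E\|X-\hat\Pi X\|^2$$

for the complete surface $X$ of a new subject. The data come from $n$ independent subjects under one of two designs.

**Scenario I (*Complete Surfaces*).** The surfaces $X_1,\dots,X_n$ are observed. Sample versions of the expansions are obtained by replacing covariances with sample second moments. The *adaptive expansion* compares the $M$-term sample double FPCA with the $M$-term sample windowed FPCAs for $J=1,\dots,M$. It selects the one with the smallest training error $n^{-1}\sum_i\|X_i-\hat\Pi X_i\|^2$.

**Scenario II (*Random Visits*).** Subject $i$ contributes the complete, noise-free curves $X_i(s_{i1}),\dots,X_i(s_{im})$ at random times, where $m\ge1$ is arbitrary. The *windowed estimator* with parameters $K,J$ and order $\beta$ has three steps.

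1. In each window, retain one randomly chosen visit of every subject who has a visit there.
2. Compute the leading $\beta K$ sample eigenfunctions of the retained curves, completing them arbitrarily if there are too few.
3. Multiply these by the Legendre polynomials in $s$ of degree less than $\beta$ on the window.

This yields a two-step system with $\beta^2KJ$ terms. Its second step is fixed and requires no covariances between visits.

## 4. THEORETICAL PROPERTIES

We begin with a result that requires only square integrability.

**Theorem 1.** (*General Processes*)

(a) *For every $X$ with $E\|X\|^2<\infty$ and all $K,N\ge1$,*

$$\mathcal E_{\rm dbl}(KN)\le\tau(K)+\mathcal E_{\rm KL}(N),\qquad \mathcal E_{\rm dbl}(N^2)\le2\,\mathcal E_{\rm KL}(N).$$

(b) *There is an absolute constant $c>0$ with the following property. For every $N$ there is a nonzero Gaussian process with infinitely differentiable sample surfaces such that $\mathcal E_{\rm KL}(N)=0$ and*

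$$\mathcal E_*(M)\ge\tfrac12E\|X\|^2\quad\text{for all }M\le cN^2 .$$

The process in (b) is built to defeat every moving basis. Double FPCA also loses the square for processes that are easy to represent. Consider

$$X(t|s)=\sum_{l\ge1}w_l(t,s)Z_l(t),\tag{3}$$

where the $Z_l$ are uncorrelated periodic Matérn processes of common smoothness $\alpha-1/2>0$, and the modulation $w=(w_l)$ is smooth and nowhere zero.

**Theorem 2.** (*Modulated Matérn Processes*) *Let $X$ follow the periodic model (3), under (L.1) and (L.2) in Appendix A. As $M\to\infty$,*

$$\mathcal E_{\rm KL}(M)\asymp\mathcal E_{\rm mar}(M)\asymp M^{-(2\alpha-1)}.$$

(a) *If $\operatorname{var}X(t|s)$ is the product of a function of $t$ and a function of $s$, then $\mathcal E_{\rm dbl}(M)\asymp M^{-(2\alpha-1)}$.*

(b) *In all other cases, $\mathcal E_{\rm dbl}(M)\asymp M^{-(2\alpha-1)/2}$.*

*Both statements remain true if the eigenfunctions are ordered at one time and then labelled so that each $\lambda_k(s)$ is continuous.*

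The last sentence covers the continuation rule that Chen and Müller (2012) use at eigenvalue crossings. The loss in (b) also affects prediction. For sparse visits, the target of their fitted surface (their Corollary 2) is

$$\tilde X(s)=\sum_kE\{\xi_k(s)\mid\xi_k(s_1),\dots,\xi_k(s_m)\}\,\phi_k(s).$$

**Corollary 1.** *Let $X$ be Gaussian and as in Theorem 2(b). There is $c>0$ such that, for every $m$ and all visit times $s_1,\dots,s_m$,*

$$E\|X-\tilde X\|^2\ge c\,m^{-(2\alpha-1)}.$$

*For equispaced visits and any fixed $q$, piecewise polynomial interpolation in $s$ of suitable degree has mean squared error $O(m^{-q})$.*

We next compare the expansions over smoothness classes. For $a>0$ and an integer $\beta\ge1$, let $\mathcal F(a,\beta)$ contain the processes with

$$E\|X\|^2\le1,\qquad E\|\partial_s^\beta X\|^2\le1,\qquad\tau(K)\le K^{-a}\ \text{ for all }K\ge1 .$$

Put $r=2a\beta/(a+2\beta)$, so that $1/r=1/a+1/(2\beta)$. For $r\le b\le a$, the subclass $\mathcal F(a,\beta,b)$ also requires $\mathcal E_{\rm KL}(N)\le N^{-b}$ for all $N\ge1$. Define

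$$K_\epsilon=\epsilon^{-1/a},\qquad J_\epsilon=\epsilon^{-1/(2\beta)},\qquad N_\epsilon=\epsilon^{-1/b}.$$

**Theorem 3.** (*Smoothness Classes*) *As $\epsilon\to0$, the smallest number of terms that guarantees an error of at most $\epsilon$ throughout the class has the following exact order.*

| Expansion | $\mathcal F(a,\beta)$ | $\mathcal F(a,\beta,b)$ |
|---|---|---|
| Karhunen-Loève | $K_\epsilon J_\epsilon$ | $N_\epsilon$ |
| Best two-step | $K_\epsilon J_\epsilon$ | $K_\epsilon\min(N_\epsilon,J_\epsilon)$ |
| Windowed FPCA | $K_\epsilon J_\epsilon$ | $K_\epsilon\min(N_\epsilon,J_\epsilon)$ |
| Double FPCA | $K_\epsilon^2J_\epsilon$ | $K_\epsilon N_\epsilon$ |
| Marginal FPCA | $K_\epsilon J_\epsilon^2$ | $K_\epsilon J_\epsilon\min(N_\epsilon,J_\epsilon)$ |

The lower bounds are attained by Gaussian processes and do not depend on how ties are resolved. On $\mathcal F(a,\beta)$, double FPCA pays twice for the functional direction and marginal FPCA pays twice for the longitudinal direction. For $a=4$ and $\beta=2$, both have worst-case error of order $M^{-4/3}$, against $M^{-2}$ for windowed FPCA.

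The upper bounds carry over to estimated expansions, even when the number of terms far exceeds the number of subjects.

**Theorem 4.** (*Scenario I, Complete Surfaces*) *Assume the fourth moment condition (A.1).*

(a) *There is $c>0$, depending only on the constant in (A.1), such that for $N\le cn$ the sample double FPCA with $N^2$ terms satisfies*

$$\mathcal R(\hat\Pi)\le26\,\mathcal E_{\rm KL}(N)+2e^{-cn}E\|X\|^2 .$$

(b) *There is $C<\infty$ such that, for all $0<\epsilon\le1$ and $X\in\mathcal F(a,\beta,b)$, the adaptive expansion has $\mathcal R(\hat\Pi)\le\epsilon$ whenever $n\ge CN_\epsilon$ and $M\ge CK_\epsilon\min(N_\epsilon,J_\epsilon)$.*

The adaptive expansion uses no knowledge of $a$, $b$ or $\beta$. For random visits we obtain the minimax rate among all estimated subspaces, whether or not they have a two-step form.

**Theorem 5.** (*Scenario II, Random Visits*) *Let the visit times satisfy (A.2). Uniformly in $n,m,M\ge1$,*

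$$\inf_{\hat\Pi}\ \sup_X\ \mathcal R(\hat\Pi)\ \asymp\ M^{-r}+(nm)^{-r}+n^{-a}.\tag{4}$$

*The infimum is over all estimated projections of rank at most $M$, and the supremum is over all $X\in\mathcal F(a,\beta)$ that satisfy the fourth moment condition (A.1). Let $\epsilon$ be a sufficiently large constant multiple of the right side. The rate is attained by the windowed estimator with $K=\lfloor K_\epsilon\rfloor$ and $J=\lfloor J_\epsilon\rfloor$ if $\epsilon<1$, and by $\hat\Pi=0$ otherwise.*

The two sampling terms in (4) balance at $m\asymp n^{a/(2\beta)}$. This transition from sparse to dense designs is analogous to the one for mean estimation (Cai and Yuan 2011), but its location depends on the eigenvalue decay of the curves.

## 5. APPLICATION TO A FUNCTIONAL RANDOM SLOPE MODEL

Consider a model of the type studied by Greven et al. (2010),

$$X(t|s)=Z_1(t)+s\,f(t)Z_2(t).$$

Here $Z_1,Z_2$ are independent Gaussian periodic Matérn processes with $\alpha=2$, and $f$ is smooth and periodic. The variance is proportional to $1+s^2f(t)^2$, which factorizes only if $f^2$ is constant. For every other $f$, the KL and marginal expansions have error of order $M^{-3}$, while double FPCA has error of order $M^{-3/2}$. Two visits determine the surface exactly, yet $\tilde X$ has error at least $cm^{-3}$ after $m$ visits.

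The proof identifies the cause. With $\sigma^2(t,s)\propto\operatorname{var}X(t|s)$, define the clock

$$\Theta(t,s)=\frac1{L(s)}\int_0^t\sigma(u,s)^{1/\alpha}du,\qquad L(s)=\int_0^1\sigma(u,s)^{1/\alpha}du .\tag{5}$$

The $k$-th conditional eigenfunction consists essentially of waves $\exp\{2\pi\mathrm ij\Theta(t,s)\}$ with $|j|$ near $k/2$. Unless the variance factorizes, the clock changes with $s$. These waves then oscillate in $s$ at a frequency of order $k$, although $X$ is linear in $s$. The second step spends of order $k$ terms undoing an oscillation that the first step has introduced.

Marginal FPCA has the opposite weakness. For a travelling profile $X(t|s)=\zeta f(t-s)$ with periodic $f\in H$ and $E\zeta^2=1$, one term of double FPCA is exact. The marginal eigenvalues are the squared moduli of the Fourier coefficients of $f$, so $\mathcal E_{\rm mar}(M)$ can tend to zero arbitrarily slowly.

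## 6. DISCUSSION

Conditional eigenfunctions minimize the first-step error at each time, but they can make the second step expensive. Windows balance the two steps. By Lemma 1 below, they retain the first-step accuracy with $\beta K$ in place of $K$ components, up to constants and the polynomial approximation error. They also pass the smoothness of the process on to the scores within each window. The resulting basis is piecewise constant in $s$, which is a drawback if smooth displays are the aim.

The losses we have found concern accurate representations with many terms. If a small $K$ makes $\tau(K)$ negligible, Theorem 1(a) shows that double FPCA needs at most $K$ times as many terms as the KL expansion.

Several cases are not covered. Theorem 2 is proved for periodic curves. Theorem 5 concerns $\mathcal F(a,\beta)$ and uses knowledge of $a$ and $\beta$; its analogue for the subclasses with $b>r$ remains open. Curves that are recovered by pre-smoothing, with mean squared error at most $\delta$ given the visit times, add at most $C\delta$ to the upper bound in (4). We do not treat curves that are themselves sparsely sampled.

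## Appendix A: Assumptions and Notations

Constants $c,C>0$ may change from line to line. In Theorem 2 and Corollary 1 they may depend on the process. Elsewhere they depend only on $a,b,\beta$ and the constants below. Derivatives in the definition of $\mathcal F(a,\beta)$ are weak derivatives.

(A.1) For a fixed $B\ge3$ and all $f\in L^2(\mathcal T\times\mathcal S)$, $E\langle X,f\rangle^4\le B(E\langle X,f\rangle^2)^2$.

(A.2) The $s_{ij}$ are i.i.d. and independent of the processes. Their density is bounded above and away from zero.

(L.1) The $Z_l$ in (3) are centered and mutually uncorrelated. Each has covariance $\sum_{j\in\mathbb Z}(\vartheta^2+j^2)^{-\alpha}e^{2\pi\mathrm ij(t-t')}$, where $\vartheta>0$ and $\alpha>1/2$.

(L.2) The map $w:\mathbb R\times\mathcal S\to\ell^2$ is real, infinitely differentiable and 1-periodic in $t$. Its norm $\sigma(t,s)$ is positive everywhere.

Gaussian processes satisfy (A.1). We write $P_V$ for the orthogonal projection onto $V$. The projection of $X$ onto the functions that are polynomials in $s$ of degree less than $\beta$ on each of $J$ windows is denoted by $X_J$. Taylor's formula gives

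$$E\|X-X_J\|^2\le CJ^{-2\beta}E\|\partial_s^\beta X\|^2.\tag{6}$$

By the optimality of the singular value decomposition,

$$\sum_{p>P}\gamma_{kp}=\min_FE\operatorname{dist}(\xi_k,F)^2=\min_V\int\operatorname{dist}(\xi_k(s),V)^2ds,\tag{7}$$

where $F\subset L^2(\mathcal S)$ and $V\subset L^2(\Omega)$ range over subspaces of dimension at most $P$. In the last expression, $\xi_k(s)$ may be replaced by any curve in a Hilbert space that has the same inner products.

For the lower bounds, fix $g\in C^\infty(\mathbb R)$ that is positive on $(0,1)$ and zero elsewhere, with $\int g^2=1$. Put $g_l(s)=g(Js-l+1)$, so that $g_l$ is supported on $I_l$ and $\int g_l^2=1/J$.

## Appendix B: Proofs

### B.1 Approximation bounds and proof of Theorem 1

Part (a) of the first lemma adds the errors of successive truncations, as is done for the multilinear singular value decomposition (De Lathauwer et al. 2000). The lemma does not use centering, so it also applies to empirical distributions.

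**Lemma 1.** *Let $K,P,J\ge1$ and $\Delta=\tau(K)+J^{-2\beta}E\|\partial_s^\beta X\|^2$. Parts (b) and (c) assume $\Delta<\infty$.*

(a) *We have $\tau(K)\le\mathcal E_{\rm KL}(K)$. Every moving basis satisfies $\sum_k\sum_{p>P}\gamma_{kp}\le\mathcal E_{\rm KL}(P)$.*

(b) *There are orthogonal projections $Q_l$ on $H$ of rank at most $\beta K$ such that $\sum_l\int_{I_l}E\|X(s)-Q_lX_J(s)\|^2ds\le C\Delta$.*

(c) *Both $\mathcal E_J(\beta KP)$ and $\mathcal E_{\rm mar}(\beta KJP)$ are at most $C\Delta+\mathcal E_{\rm KL}(P)$. For $P=\beta J$ they are at most $C\Delta$.*

*Proof.* (a) Let $X^{(P)}$ be the KL expansion truncated after $P$ terms. For each $s$, $X^{(K)}(s)$ lies in a nonrandom subspace of dimension at most $K$, which proves the first claim. For the second, let $V$ in (7) be the span of the first $P$ KL scores. Then

$$\sum_{p>P}\gamma_{kp}\le\int E\langle X(s)-X^{(P)}(s),\phi_k(s)\rangle^2ds .$$

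Sum over $k$ and use Bessel's inequality.

(b) Let $\Pi(s)$ project onto the first $K$ eigenfunctions of $G(s)$, and put $h(s)=E\|(I-\Pi(s))X_J(s)\|^2$. By (6), $\int h\le C\Delta$. Cut $I_l$ into $2\beta$ equal intervals. In every second one choose a point $s_j$ with $h(s_j)\le2\beta J\int_{I_l}h$. Let $Q_l$ project onto the sum of the ranges of $\Pi(s_1),\dots,\Pi(s_\beta)$.

The points are at least $1/(2\beta J)$ apart, so their Lagrange polynomials are bounded by $(2\beta)^{\beta-1}$ on $I_l$. Since $X_J$ equals its interpolant,

$$\int_{I_l}E\|(I-Q_l)X_J(s)\|^2ds\le\frac CJ\sum_jh(s_j)\le C\int_{I_l}h .$$

Sum over $l$ and apply (6) again.

(c) The first $\beta K$ windowed eigenfunctions leave a first-step error no larger than that of the $Q_l$, which is at most $C\Delta$. The same holds for the first $\beta KJ$ marginal eigenfunctions, by comparison with the sum of the ranges of all $Q_l$. By (a), the second step adds at most $\mathcal E_{\rm KL}(P)$.

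Both bases are constant on the windows, so $\langle X_J(s),\phi_k(s)\rangle$ is a piecewise polynomial. For $P=\beta J$, take $F$ in (7) to be the space of piecewise polynomials. The second step then adds at most $E\|X-X_J\|^2$. ∎

The next lemma is a Euclidean analogue of the subspace designs of Guruswami and Xing (2013).

**Lemma 2.** *For all sufficiently large $N$, all $K\le N/400$ and all $J\le N$, there are $K$-dimensional subspaces $W_1,\dots,W_J\subset\mathbb R^N$ such that every subspace $V\subset\mathbb R^N$ satisfies*

$$\#\{l:\|P_VP_{W_l}\|_{\rm op}>1/2\}\le1000\dim V .$$

*Proof.* We use the following bounds (Davidson and Szarek 2001, Theorem II.13). The largest singular value of a $K\times P$ standard Gaussian matrix exceeds $\sqrt P+\sqrt K+x$ with probability at most $e^{-x^2/2}$. For $K\le P$, the smallest falls below $\sqrt P-\sqrt K-x$ with at most the same probability.

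Let $\Gamma_l$ be independent $K\times N$ matrices with independent $N(0,1/N)$ entries, and let $W_l$ be their row spaces. With probability at least $1-2Ne^{-N/800}$, all their singular values lie in $[0.9,1.1]$.

The claim is trivial if $P=\dim V$ is zero or exceeds $N/400$. For other $P$, the operator norm unit ball of $N\times P$ matrices has a $0.2$-net with at most $11^{NP}$ points. Each net point $U$ satisfies $\Pr(\|\Gamma_lU\|_{\rm op}>0.2)\le e^{-N/200}$. Hence the probability that some net point has $1000P$ such indices $l$ is at most

$$11^{NP}(Ne^{-N/200})^{1000P}\le e^{-NP}$$

for large $N$. Summing over $P$, we can fix matrices for which none of the exceptional events occurs.

Let the columns of $U_0$ be an orthonormal basis of $V$, and let $U$ be a nearest net point. If $\|P_VP_{W_l}\|_{\rm op}>1/2$, then $\|\Gamma_lU_0\|_{\rm op}>0.45$, and so $\|\Gamma_lU\|_{\rm op}>0.45-0.22>0.2$. ∎

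*Proof of Theorem 1.* For (a), keep $N$ terms for each $k\le K$ and apply Lemma 1(a).

For (b), take the subspaces of Lemma 2. Let $O_l:\mathbb R^N\to H$ map $W_l$ isometrically into the trigonometric polynomials and vanish on $W_l^\perp$. With $\eta\sim N(0,I_N)$ and $v>0$, put

$$X(s)=(v/K)^{1/2}g_l(s)\,O_l\eta,\qquad s\in I_l.\tag{8}$$

This process has rank at most $N$, and $E\|X\|^2=v$. For any moving basis and $s\in I_l$, the vectors $x_k(s)=O_l^*\phi_k(s)$ lie in $W_l$. They satisfy $\|x_k(s)\|\le1$ and $\sum_k\|x_k(s)\|^2\le K$. By (7) and Lemma 2,

$$\sum_{p\le P_k}\gamma_{kp}=\frac vK\max_{\dim V\le P_k}\sum_l\int g_l^2\|P_Vx_k\|^2\le\frac vK\Big\{\frac14\sum_l\int g_l^2\|x_k\|^2+\frac{1000P_k}J\Big\}.$$

Thus $M$ terms explain at most $v/4+1000vM/(KJ)$, and

$$\mathcal E_*(M)\ge v/2\quad\text{for }M\le KJ/4000.\tag{9}$$

Take $K=\lfloor N/400\rfloor$ and $J=N$. The finitely many remaining $N$ are covered by choosing $c$ so that $cN^2<1$ for them. ∎

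### B.2 Proof of Theorem 2 and Corollary 1

We work in complex Hilbert spaces and regard $\mathcal T$ as a circle. Write $[j]=\max(1,|j|)$, and note that $[j]\le2[l][j-l]$. All estimates are uniform in $s$, and $q$ denotes an arbitrary positive integer. The change of variable (5) is classical in the spectral theory of operators on a circle; see Agranovich (1979). We prove the estimates that we need.

Let $\Lambda$ multiply the $j$-th Fourier coefficient by $(\vartheta^2+j^2)^{-\alpha/2}$, and define $B_sf=\Lambda\{w(\cdot,s)f\}\in L^2(\mathcal T;\ell^2)$. For real $f,f'$,

$$\operatorname{cov}\{\langle X(s),f\rangle,\langle X(s'),f'\rangle\}=\langle B_sf,B_{s'}f'\rangle .$$

Hence $G(s)=B_s^*B_s$, and $B_s\phi_k(s)$ may replace $\xi_k(s)$ in (7). Write $\Theta_t=\partial_t\Theta=\sigma^{1/\alpha}/L$. For each $s$, the functions $e_j=\Theta_t^{1/2}e^{2\pi\mathrm ij\Theta}$, $j\in\mathbb Z$, form an orthonormal basis.

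The quantity $\|\Lambda f\|$ is a Sobolev norm of order $-\alpha$. Smooth multipliers, including $\ell^2$-valued ones, and smooth changes of variable act boundedly on Sobolev spaces. This follows from the product and chain rules, interpolation and duality. Since $f=(w/\sigma^2)\cdot(wf)$, we obtain

$$\|B_sf\|^2\asymp\|\Lambda f\|^2\asymp\sum_j[j]^{-2\alpha}|\langle f,e_j\rangle|^2,\qquad\|\partial_s^qB_sf\|\le C_q\|\Lambda f\|.\tag{10}$$

**Lemma 3.** *Let $f$ be a smooth, periodic, real $\ell^2$-valued function. There is a smooth real function $f_1$ with values in $\ell^2$ such that, for $j\ne0$,*

$$\Lambda(fe^{2\pi\mathrm ij\Theta})=|j|^{-\alpha}\{\Theta_t^{-\alpha}f+\mathrm ij^{-1}f_1+O(j^{-2})\}e^{2\pi\mathrm ij\Theta}.$$

*The remainder estimate holds for every $t$-derivative. All bounds are uniform over families of $f$ with uniformly bounded derivatives of each order.*

*Proof.* By conjugation we may take $j>0$. Choose $\varrho\in C_c^\infty(0,\infty)$ equal to one on $[\frac12\min\Theta_t,2\max\Theta_t]$. Split the multiplier at frequency $l$ using the factors $\varrho(l/j)$ and $1-\varrho(l/j)$.

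Where the second factor is nonzero, $|l-j\Theta_t|\ge c(|l|+j)$. Repeated integration by parts shows that the $l$-th Fourier coefficient of $fe^{2\pi\mathrm ij\Theta}$ is then $O\{(|l|+j)^{-q}\}$. This part is negligible, together with its derivatives.

The first part is a convolution. After division by $j^{-\alpha}e^{2\pi\mathrm ij\Theta(t)}$ it equals

$$\int_{\mathbb R}\kappa_j(z)f(t-z/j)\,e^{2\pi\mathrm ij\{\Theta(t-z/j)-\Theta(t)\}}dz ,$$

where $\kappa_j$ is the inverse Fourier transform of $(x^2+\vartheta^2/j^2)^{-\alpha/2}\varrho(x)$. In the Schwartz space, $\kappa_j=\kappa+O(j^{-2})$, with $\kappa$ the inverse transform of $x^{-\alpha}\varrho(x)$. By Taylor's formula, the factor multiplying $\kappa_j(z)$ is

$$e^{-2\pi\mathrm i\Theta_tz}\big\{f+j^{-1}(-zf'+\pi\mathrm iz^2\Theta_{tt}f)\big\}$$

plus a remainder. Each $t$-derivative of this remainder is bounded by $j^{-2}$ times a polynomial in $|z|$. Finally, at $x=\Theta_t$,

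$$\int\kappa(z)z^le^{-2\pi\mathrm ixz}dz=(-2\pi\mathrm i)^{-l}(d/dx)^lx^{-\alpha}.$$

This is imaginary for $l=1$ and real for $l=0,2$, which gives the stated form. ∎

*Step 1: An almost orthonormal system.* Put $b_j(s)=L^{-\alpha}[j]^\alpha B_se_j$. By Lemma 3,

$$b_j=h_je^{2\pi\mathrm ij\Theta},\qquad h_j=\Theta_t^{1/2}w/\sigma+\mathrm ij^{-1}\tilde h+O(j^{-2})\quad(j\neq0),\tag{11}$$

with $\tilde h$ real. The function $h_0$ is also smooth. Because the term of order $j^{-1}$ is imaginary, the first-order part of $h_l\cdot\bar h_j$ is proportional to $l^{-1}-j^{-1}$. Therefore $h_l\cdot\bar h_j=\Theta_t+O([j-l]^2[j]^{-2})$, with all $t$-derivatives. This holds trivially if $j$ or $l$ is zero. Integration by parts yields

$$\langle b_l,b_j\rangle=\delta_{jl}+R_{jl},\qquad|R_{jl}|\le C_q[j]^{-2}[j-l]^{-q}.\tag{12}$$

Moreover, (10) gives $cI\preceq I+R\preceq CI$.

*Step 2: Eigenvalues.* Let $D=\operatorname{diag}([j]^{-2})$. By (12) and Schur's test, $D^{-1/2}RD^{-1/2}$ is bounded. Hence $\pm R\preceq CD$ and $R^2\preceq CD$. From $(I+R)^{-1}=I-R+R(I+R)^{-1}R$ we obtain

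$$(I+CD)^{-1}\preceq I+R\preceq I+CD .$$

In the basis $(e_j)$, the operator $G(s)$ has matrix $L^{2\alpha}D^{\alpha/2}(I+R)D^{\alpha/2}$. Write $\lambda_k(s)=\{L(s)/\nu_k(s)\}^{2\alpha}$. The min-max principle gives $\nu_k\ge c$ and $\nu_k=\lfloor k/2\rfloor+O(1/k)$. In particular,

$$\lambda_k(s)\asymp k^{-2\alpha},\qquad\nu_k(s)=k/2+O(1).\tag{13}$$

No $\nu_k(s)$ equals $j+1/2$ for a sufficiently large integer $j$. A continuous eigenvalue curve cannot cross these levels, so (13) also holds for continuously labelled eigenvalues. Nothing else about the labelling is used below.

*Step 3: Eigenfunctions.* Fix $k$, and define the unit vector

$$u_k(s)=\lambda_k^{-1/2}B_s\phi_k=\sum_jy_jb_j,\qquad y_j=(\nu_k/[j])^\alpha\langle\phi_k,e_j\rangle .$$

By Step 1, $\sum_j|y_j|^2\le C$. The eigenvalue equation gives $\langle u_k,b_j\rangle=([j]/\nu_k)^{2\alpha}y_j$, that is,

$$\{([j]/\nu_k)^{2\alpha}-1\}y_j=\sum_lR_{jl}y_l.\tag{14}$$

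Put $d_j=1+\operatorname{dist}(j,\{0,k/2,-k/2\})$. Since $2\alpha>1$,

$$[j]\,\big|([j]/\nu_k)^{2\alpha}-1\big|\ge\frac{[j]\,|[j]-\nu_k|}{\nu_k}\ge\tfrac12\min\{[j],|[j]-\nu_k|\}\ge\tfrac12d_j-C .$$

With (12) and (14), this implies $d_j|y_j|\le C_q\sum_l[j-l]^{-q}|y_l|$. As $d_j\le2d_l[j-l]$, induction on the power, starting from $|y_j|\le C$, gives

$$|y_j|\le C_qd_j^{-q}.\tag{15}$$

Let $u_k^0=\sum_{|j|\le k/4}y_jb_j$. Multiplying (14) by $\bar y_j$ and summing over $|j|\le k/4$ gives

$$\|u_k^0\|^2=\sum_{|j|\le k/4}([j]/\nu_k)^{2\alpha}|y_j|^2-\sum_{|j|\le k/4<|l|}R_{jl}y_l\bar y_j\le C/k.\tag{16}$$

Here we used (12) and (15), together with $d_j=1+|j|$ in both sums and $d_j[j-l]\ge k/4$ in the second.

*Step 4: The cases with the optimal rate.* Suppose that a complete moving basis satisfies, for all $k,P,q\ge1$,

$$\sum_p\gamma_{kp}\le Ck^{-2\alpha},\qquad\sum_{p>P}\gamma_{kp}\le C_qk^{-2\alpha}P^{-q}.\tag{17}$$

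Keep $P_k=\lceil(K/k)^{1/2}\rceil$ terms for each $k\le K$, and take $q\ge4\alpha$. This uses at most $3K$ terms and leaves an error of at most $CK^{1-2\alpha}$.

To verify (17) we use a consequence of piecewise Taylor expansion. A curve on $\mathcal S$ whose $q$-th derivative has norm at most $A$ stays within $AQ^{-q}$ of a subspace of dimension at most $qQ$, for every integer $Q\ge1$.

By (10), the marginal eigenvalues are of order $k^{-2\alpha}$, and the marginal eigenfunctions $f_k$ satisfy $\|\partial_s^qB_sf_k\|\le C_q\|\Lambda f_k\|\le C_qk^{-\alpha}$. So (17) holds for marginal FPCA, by (7). Together with $\mathcal E_{\rm KL}(M)\ge\tau(M)\ge cM^{1-2\alpha}$, this proves the first assertion of the theorem.

The variance factorizes if and only if $\Theta_t$ does not depend on $s$. In that case $e_j$ does not depend on $s$, and (10) gives $\|\partial_s^qb_j\|\le C_q$. At most $6Q$ indices have $d_j\le Q$. By (15), the other indices contribute $O(Q^{-q})$ to $u_k(s)$. Thus $u_k(s)$ stays within $C_qQ^{-q}$ of a subspace of dimension at most $6qQ^2$. This gives (17) for double FPCA and proves (a).

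*Step 5: The loss of the square.* The upper bound in (b) follows from (13), Lemma 1(a) and the KL rate, by keeping $\lfloor\sqrt M\rfloor$ terms for each $k\le\sqrt M$.

For the lower bound, choose a rectangle $T_0\times S_0$ on which $|\partial_s\Theta_t|\ge c$. Let $\chi\not\equiv0$ be smooth and supported in the interior of $T_0$, with $0\le\chi\le1$. We follow the argument of Hörmander (1973) for oscillatory integrals. For distinct $s,s'\in S_0$, the function $\{\Theta(t,s)-\Theta(t,s')\}/(s-s')$ has bounded $t$-derivatives, and its first derivative is bounded away from zero on $T_0$. Using (11) and integrating by parts twice,

$$|\langle\chi b_j(s),\chi b_j(s')\rangle|\le C(1+|j||s-s'|)^{-2}.$$

By Schur's test, the operator on $L^2(S_0)$ with this Gram kernel has norm at most $C/[j]$. Equivalently, $\int_{S_0}|\langle\chi b_j(s),f\rangle|^2ds\le C/[j]$ for every unit vector $f$. Minkowski's inequality, (15) and (16) now give

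$$\Big(\int_{S_0}|\langle\chi u_k(s),f\rangle|^2ds\Big)^{1/2}\le Ck^{-1/2}+C\sum_{|j|>k/4}d_j^{-2}[j]^{-1/2}\le Ck^{-1/2}.\tag{18}$$

Next we show that, for all $s$ and $K$,

$$\sum_{k>K}\lambda_k(s)\|\chi u_k(s)\|^2\ge cK^{1-2\alpha}.\tag{19}$$

The left side is the squared Hilbert-Schmidt distance from $\chi B_s$ to an operator of rank at most $K$. Let $F$ project onto the span of the $e_j$ with $AK<j\le2AK$, where $A$ is a large fixed integer. By (11), $\|\chi b_j\|\ge c$ for these $j$. The squared distance is therefore at least

$$\|\chi B_sF\|_{\rm HS}^2-K\|\chi B_sF\|_{\rm op}^2\ge(AK)^{-2\alpha}(cAK-CK).$$

This proves (19) when $A$ is large enough.

Let $V_k$ be any subspaces with $\dim V_k\le P_k$. Since $0\le\chi\le1$,

$$\operatorname{dist}(u_k,V_k)^2\ge\|\chi u_k\|^2-\|P_{\chi V_k}\chi u_k\|^2 .$$

Multiply by $\lambda_k(s)$, integrate over $S_0$ and sum over $k>K$. Apply (18) to an orthonormal basis of each $\chi V_k$. By (7), (13) and (19),

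$$\sum_k\sum_{p>P_k}\gamma_{kp}\ge cK^{1-2\alpha}-C\sum_{k>K}P_kk^{-2\alpha-1}.\tag{20}$$

If $\sum_kP_k\le M$, the subtracted term is at most $CMK^{-2\alpha-1}$. Taking $K$ to be a large multiple of $\sqrt M$ proves (b). ∎

*Proof of Corollary 1.* For a Gaussian process, the predictor of $\xi_k(s)$ lies in the span of $\xi_k(s_1),\dots,\xi_k(s_m)$. By (7), the prediction error is at least the left side of (20) with every $P_k=m$. The subtracted term is then at most $CmK^{-2\alpha}$, and we take $K$ to be a large multiple of $m$. The interpolation bound holds because $X(s)$ has bounded mean square derivatives of every order, by (L.2). ∎

### B.3 Proof of Theorem 3

*Upper bounds.* Let $K,J,N$ be integers of the orders $K_\epsilon,J_\epsilon,N_\epsilon$, with sufficiently large constant factors. Theorem 1(a) and Lemma 1(c), with $P=\min(N,\beta J)$, give the upper bounds for $\mathcal F(a,\beta,b)$. On $\mathcal F(a,\beta)$, Lemma 1(c) with $P=\beta J$ implies $\mathcal E_{\rm KL}(N)\le CN^{-r}$. The same argument therefore applies with $b=r$, for which $N_\epsilon=K_\epsilon J_\epsilon$.

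*Lower bounds.* Since $\mathcal F(a,\beta,r)\subset\mathcal F(a,\beta)$, it suffices to treat the subclasses. Put $v=3\epsilon$, with $\epsilon$ small. The two tail conditions hold whenever $E\|X\|^2\le v$, each $G(s)$ has rank at most $v^{-1/a}$, and $X$ has rank at most $v^{-1/b}$. Fix a small $c_1\le1/4$. If $X(s)=g_l(s)Y_l$ on $I_l$, with $E\|Y_l\|^2\le v$ and $J\le2c_1v^{-1/(2\beta)}$, then

$$E\|\partial_s^\beta X\|^2\le vJ^{2\beta}\|g^{(\beta)}\|^2\le1/2 .$$

*Best two-step and windowed expansions.* Use the process (8) with

$$N=\lfloor v^{-1/b}\rfloor,\qquad K=\lfloor\min(v^{-1/a},N/400)\rfloor,\qquad J=\min(N,\lfloor c_1v^{-1/(2\beta)}\rfloor).$$

It belongs to the class, and (9) gives the bound.

*Double FPCA and the KL expansion.* Let $K$ be the largest odd integer not exceeding $v^{-1/a}$, and put $J=\lceil c_1v^{1/a-1/b}\rceil$. Then $KJ\asymp N_\epsilon$, $KJ\le v^{-1/b}$ and $J\le2c_1v^{-1/(2\beta)}$. The shifted Dirichlet kernels

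$$\phi_k(t|s)=K^{-1/2}\sum_{|j|<K/2}e^{2\pi\mathrm ij(t-k/K-Js)},\qquad k=1,\dots,K,$$

form a real orthonormal basis of the space $H_K$ of trigonometric polynomials of degree less than $K/2$. The average of $\phi_k(s)\otimes\phi_k(s)$ over a window is $K^{-1}P_{H_K}$. With independent standard Gaussian vectors $\eta_l$ in $H_K$, put

$$X(s)=(v/K)^{1/2}g_l(s)\sum_k\theta_k\langle\eta_l,\phi_k(s)\rangle\phi_k(s),\qquad s\in I_l .$$

If all $\theta_k=1$, this is $(v/K)^{1/2}g_l(s)\eta_l$. That process lies in the class and has $KJ$ equal nonzero KL eigenvalues, which proves the KL bound.

Now take $1\ge\theta_1>\dots>\theta_K\ge0.9$, so close to one that $E\|\partial_s^\beta X\|^2\le1$ still holds. Inside each window the nonzero eigenvalues of $G(s)$ are simple, with eigenfunctions $\phi_k(s)$. The nonzero $\gamma_{kp}$ are the eigenvalues of the operators $(v\theta_k^2/K)\int g_l^2\,\phi_k\otimes\phi_k\,ds$, $l\le J$. Each is at most $v\|g\|_\infty^2/(K^2J)$. The total variance is at least $0.81v$, so an error of $v/3$ requires at least $cK^2J\asymp K_\epsilon N_\epsilon$ terms.

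*Marginal FPCA.* Let $K=\lfloor v^{-1/a}\rfloor$ and $N=\lfloor v^{-1/b}\rfloor$. Let $J$ be the largest power of two not exceeding $c_1v^{-1/(2\beta)}$. Take orthonormal $f_{kl}\in H$, $k\le K$, $l\le J$, and independent standard normal variables $\eta_j$ indexed modulo $N$. The process

$$X^0(s)=(v/K)^{1/2}g_l(s)\sum_k\eta_{k+l}f_{kl},\qquad s\in I_l,$$

has marginal covariance equal to $v/(KJ)$ times the identity on the span of the $f_{kl}$. For a $J\times J$ Hadamard matrix $(\varepsilon_{jl})$, put $\tilde f_{kj}=J^{-1/2}\sum_l\varepsilon_{jl}f_{kl}$. Obtain $X$ from $X^0$ by multiplying its coordinates along the $\tilde f_{kj}$ by distinct numbers $\theta_{kj}\in[0.9,1]$.

Then $X$ lies in the class, and the $\tilde f_{kj}$ are its marginal eigenfunctions, with simple eigenvalues. On $I_l$, the score along $\tilde f_{kj}$ is $\pm\theta_{kj}\{v/(KJ)\}^{1/2}g_l(s)\eta_{k+l}$. Each variable $\eta_i$ appears in at most $\lceil J/N\rceil$ windows of this score. Every second-step eigenvalue is therefore at most

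$$\frac v{KJ}\cdot\frac{\lceil J/N\rceil}J\le\frac{2v}{KJ\min(N,J)}.$$

The total variance is at least $0.81v$, and the bound follows. ∎

### B.4 Proof of Theorems 4 and 5

We use a result of Oliveira (2016, Theorem 1.1). Suppose that $Y$ takes values in a fixed finite-dimensional space, and that $E\langle Y,f\rangle^4\le B'(E\langle Y,f\rangle^2)^2$ for all $f$. There is $c=c(B')>0$ such that, if the dimension is at most $cn$, then $n$ independent copies satisfy

$$E(Y\otimes Y)\preceq\frac2n\sum_iY_i\otimes Y_i\tag{21}$$

with probability at least $1-2e^{-cn}$. The next lemma separates a low-dimensional part from a remainder, in the spirit of Halko et al. (2011).

**Lemma 4.** *Let $U=Y+Z$ with $Y$ as above, and let $(Y_i,Z_i)$, $i\le n$, be independent copies of $(Y,Z)$. Let $\hat\Pi$ be a random orthogonal projection that, together with the sample, is independent of $(Y,Z)$. With $\hat e=n^{-1}\sum_i\|U_i-\hat\Pi U_i\|^2$,*

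$$E\|U-\hat\Pi U\|^2\le8E\hat e+10E\|Z\|^2+2e^{-cn}E\|U\|^2 .$$

*Proof.* Condition on the sample and on $\hat\Pi$. On the event (21), taking traces against $I-\hat\Pi$ shows that the conditional mean of $\|Y-\hat\Pi Y\|^2$ is at most $4\hat e+4n^{-1}\sum_i\|Z_i\|^2$. Now use $\|U-\hat\Pi U\|^2\le2\|Y-\hat\Pi Y\|^2+2\|Z\|^2$. Outside the event, use $\|U-\hat\Pi U\|\le\|U\|$. ∎

*Proof of Theorem 4.* Theorem 1(a) and Lemma 1, applied to the empirical distribution, bound the training errors. The sample versions of $\tau(K)$ and $\mathcal E_{\rm KL}(N)$ are minima over subspaces of sample averages. Their expectations are thus at most the population values.

For (a), this gives $E\hat e\le2\mathcal E_{\rm KL}(N)$. Apply Lemma 4 with $U=X$ and $Y=X^{(N)}$.

For (b), let $K,J,N$ be integers of the orders $K_\epsilon,J_\epsilon,N_\epsilon$, with large constant factors. Compare the selected expansion with double FPCA if $N_\epsilon\le J_\epsilon$, and with $J$ windows and $P=\beta J$ otherwise. This gives $E\hat e\le\epsilon/24$. Apply Lemma 4 with $Y=X^{(N)}$. Each of its last two terms is at most $\epsilon/3$ when the constants are large enough. ∎

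*Proof of Theorem 5, upper bound.* We may assume $\epsilon<1$. The choice of $\epsilon$ ensures $\beta^2KJ\le M$ and $\min(n,nm/J)\ge C_1K$, where $C_1$ is as large as we wish.

Fix a window $I_l$. The number $n_l$ of retained curves is binomial, with mean at least $cn\min(1,m/J)$ by (A.2). By Chernoff's inequality, $n_l\ge cC_1K$ except with probability $e^{-cK}$. Given which subjects visit $I_l$, the retained curves are independent copies of $U=X(S)$. Here $S$ is independent of $X$ and has a density of order $J$ on $I_l$.

Put $Y=Q_lX_J(S)$, with $Q_l$ from Lemma 1(b), and $Z=U-Y$. For $f\in H$ we can write $\langle Y,f\rangle=\sum_{j<\beta}\zeta_j\pi_j(S)$. The $\pi_j$ are the Legendre polynomials, normalized for the uniform distribution on $I_l$, and the $\zeta_j$ are linear functionals of $X$. By (A.1) and (A.2),

$$E\langle Y,f\rangle^4\le C\sum_jE\zeta_j^4\le C\Big(\sum_jE\zeta_j^2\Big)^2\le C(E\langle Y,f\rangle^2)^2 .$$

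So Lemma 4 applies when $n_l\ge cC_1K$ and $C_1$ is large. The sample eigenprojection $\hat Q_l$ of rank $\beta K$ minimizes the training error, which is therefore at most $n_l^{-1}\sum_i\|Z_i\|^2$. Hence

$$E\|U-\hat Q_lU\|^2\le18E\|Z\|^2+3e^{-cK}E\|U\|^2 .$$

Divide by $J$ and sum over the windows. Since $(\hat\Pi X)(s)=\hat Q_lX_J(s)$ on $I_l$, Lemma 1(b) and (6) give

$$\mathcal R(\hat\Pi)\le C(K^{-a}+J^{-2\beta}+e^{-cK})\le C\epsilon .$$

If $\hat Q_l$ is computed from approximate curves, the bound on the root mean square training error increases by twice the root mean square approximation error. This proves the remark on pre-smoothing in Section 6.

*Lower bound.* Let $v$ be a small constant times the largest of the three terms in (4). Put $K=\lfloor v^{-1/a}\rfloor$ and $J=\lfloor c_1v^{-1/(2\beta)}\rfloor$. If the constant is small enough, at least one of

$$KJ\ge2M,\qquad KJ\ge2nm,\qquad K\ge2n$$

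holds. Fix a subspace of $H$ of large dimension $d$, and draw independent, uniformly distributed isometries $O_l$ from $\mathbb R^K$ into it. Given these, let

$$X(s)=(v/K)^{1/2}g_l(s)O_l\eta_l,\qquad s\in I_l,$$

with independent $\eta_l\sim N(0,I_K)$. Every such process lies in $\mathcal F(a,\beta)$ and satisfies (A.1). It has $KJ$ KL eigenvalues equal to $v/(KJ)$. If $KJ\ge2M$, the risk is therefore at least $v/2$.

In the other two cases, give the estimator more information. Reveal the visit times, all score vectors $\eta_{il}$, and $O_l\eta_{il}$ for every subject $i$ with a visit in $I_l$. Let $F_l\subset\mathbb R^K$ be the orthogonal complement of the score vectors of these subjects. Then

$$\sum_l\dim F_l\ge\max\{KJ-nm,\ J(K-n)\}\ge KJ/2 .$$

Given the revealed information, the restriction of $O_l$ to $F_l$ is a uniformly distributed isometry into a space of dimension at least $d-K$. The covariance operator of a new subject dominates the part contributed by the $F_l$. The conditional expectation of this part has trace at least $v/2$ and operator norm at most $v/\{J(d-K)\}$. Every estimated projection of rank at most $M$ thus has average risk at least

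$$\frac v2-\frac{Mv}{J(d-K)},$$

which exceeds $v/4$ for large $d$. ∎
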